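# A short proof of weak convergence of the Dong–Li operator splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dong and Li introduced a splitting method for systems of inclusions in real Hilbert spaces, each involving three maximally monotone operators, two of them composed with bounded linear maps. They proved weak convergence when a solution exists, the fixed parameters satisfy explicit inequalities, and the relaxation factors stay in a compact subinterval of $(0,2)$. We give a short proof under the same parameter conditions. It rests on one inequality comparing two evaluations of the method's resolvent step. Applied at a solution, this inequality gives descent. Applied at a weak cluster point, it shows that the point is a solution. No characteristic operator, sum theorem or graph-closedness theorem is needed. The same proof covers the authors' second algorithm.

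**Keywords:** monotone inclusion; splitting method; Fejér monotonicity; weak convergence

**Mathematics Subject Classification:** 47H05, 47J25, 65K05

## 1. Introduction

Let $\mathcal H_1,\dots,\mathcal H_n,\mathcal G_1,\mathcal G_2$ be real Hilbert spaces. We are concerned with finding $x_1,\dots,x_n$ such that

$$0\in \bar A_i(x_i)+R_i^*A\Big(\sum_{j=1}^nR_jx_j-r\Big)+Q_i^*B\Big(\sum_{j=1}^nQ_jx_j-q\Big),\qquad i=1,\dots,n. \tag{1.1}$$

Here $\bar A_i$, $A$, $B$ are maximally monotone on $\mathcal H_i$, $\mathcal G_1$, $\mathcal G_2$, respectively. The maps $R_i\colon\mathcal H_i\to\mathcal G_1$ and $Q_i\colon\mathcal H_i\to\mathcal G_2$ are bounded and linear, and $r\in\mathcal G_1$, $q\in\mathcal G_2$. The model contains the two-operator problem of Lions and Mercier [2].

Building on [3], Dong and Li [1] proposed a method for (1.1). From a primal-dual iterate $w^k$, it computes an intermediate point $\bar w^k$ using one resolvent of each operator, and then takes a step of adaptive length. Their main result [1, Theorems 1 and 2] is a descent inequality together with weak convergence of the primal iterates. It assumes that (1.1) is solvable and that the parameters are chosen as in Algorithm 1 below. Their proof combines a three-variable quadratic inequality, componentwise estimates of the step length, maximal monotonicity of a characteristic operator, and a closedness lemma for its graph.

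The shortest earlier route we know is to specialize a general scheme. This can be the asymmetric splitting of Latafat and Patrinos [4, Theorem 3.1], the warped proximal iteration of Bùi and Combettes [5, Theorem 4.2 and Remark 4.3], or the projection-corrected method of Giselsson [6, Theorem 2]; see also the recent inexact version [7, Theorem 3.5]. These analyses avoid the componentwise estimates, but they all identify weak cluster points in the same way. One assembles the problem into a single set-valued operator, proves it maximally monotone by a sum theorem, and invokes the weak–strong closedness of maximally monotone graphs.

In this article, we remove that part of the argument. The resolvent step can be performed at any point $z$, not only at an iterate. If $\bar z$ is the resulting intermediate point and $d(z)$ the resulting direction, then monotonicity of the given operators yields, in one line,

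$$\langle \bar w-\bar z,\ d(w)-d(z)\rangle\ge0 \qquad\text{for all } w,z. \tag{1.2}$$

Taking $z$ to be a solution gives the descent inequality. Taking $z$ to be a weak cluster point gives $\bar z=z$, which says that $z$ is a solution. Maximality is used only to know that the algorithm's own resolvents exist.

The ingredients have a history. The descent computation is the standard one for projection-type methods [8, 9]. An abstract form of (1.2) is [5, Proposition 3.10(iii)], where it gives continuity of warped resolvents, and a version for consecutive iterates gives the rates in [4, Theorem 3.2]. Testing monotonicity at a point built from the weak limit is Minty's device, familiar from Browder's demiclosedness principle [10, 11]. The argument for uniqueness of the cluster point goes back to Opial [12]. Our contribution is to arrange these ideas so that (1.2) does both jobs, leaving a complete proof that needs none of the operator theory listed above.

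Section 2 records the background facts, and Section 3 states the method. The whole proof is in Section 4. Section 5 treats the variant [1, Algorithm 2], and Section 6 concludes.

## 2. Preliminaries

Products of Hilbert spaces carry the sum of the inner products. We write $\to$ for strong and $\rightharpoonup$ for weak convergence.

**Definition 1.** An operator $M\colon\mathcal H\rightrightarrows\mathcal H$ is *monotone* if $\langle x-x',a-a'\rangle\ge0$ whenever $a\in M(x)$ and $a'\in M(x')$. It is *maximally monotone* if, in addition, it has no proper monotone extension.

Both properties pass from $M$ to $M^{-1}$. We use two classical facts.

- **Minty's theorem** [10]. If $M$ is maximally monotone, $\alpha>0$ and $y\in\mathcal H$, then exactly one $x$ satisfies $y\in\alpha x+M(x)$.
- **Weak compactness.** Every bounded sequence in a Hilbert space has a weakly convergent subsequence. Hence a bounded sequence with only one weak cluster point converges weakly.

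## 3. Method

Denote

$$\mathcal H_{n+1}=\mathcal G_1,\quad \mathcal H_{n+2}=\mathcal G_2,\quad \bar A_{n+1}=A,\quad \bar A_{n+2}=B,$$

$$R_{n+1}=-I,\quad R_{n+2}=0,\quad Q_{n+1}=0,\quad Q_{n+2}=-I.$$

In Sections 3 and 4, the index $i$ and all sums run over $1,\dots,n+2$. Let $\mathcal W=\mathcal H_1\times\dots\times\mathcal H_{n+2}\times\mathcal G_1\times\mathcal G_2$, and let $S$ be the set of $w=(x_1,\dots,x_{n+2},u,v)\in\mathcal W$ satisfying

$$0\in\bar A_i(x_i)+R_i^*u+Q_i^*v\ \ \text{for all } i,\qquad \sum R_ix_i=r,\qquad \sum Q_ix_i=q. \tag{3.1}$$

The two equations in (3.1) make $x_{n+1}$ and $x_{n+2}$ the arguments of $A$ and $B$ in (1.1). The inclusions for $i=n+1,n+2$ read $u\in A(x_{n+1})$ and $v\in B(x_{n+2})$. Thus $(x_1,\dots,x_n)$ solves (1.1) if and only if it extends to a point of $S$.

**Assumption 1.** The system (1.1) has a solution; equivalently, $S\ne\emptyset$.

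The assumption in [1] also contains conditions on the domains of the operators, which we do not need.

Fix positive numbers $\alpha_i,\beta_i,\hat\beta_i$ with

$$\alpha_i>\frac{\|R_i\|^2}{4\beta_i}+\frac{\|Q_i\|^2}{4\hat\beta_i}\quad\text{for all } i, \tag{3.2}$$

and put $\beta=\sum\beta_i$, $\hat\beta=\sum\hat\beta_i$. These are the conditions [1, (4.1) and (4.2)]. For any $w\in\mathcal W$, define its *intermediate point* $\bar w=(\bar x_1,\dots,\bar x_{n+2},\bar u,\bar v)$ by

$$\beta(u-\bar u)=r-\sum R_ix_i,\qquad \hat\beta(v-\bar v)=q-\sum Q_ix_i, \tag{3.3}$$

$$\alpha_i(x_i-\bar x_i)-R_i^*\bar u-Q_i^*\bar v\in\bar A_i(\bar x_i)\quad\text{for all } i. \tag{3.4}$$

By Minty's theorem, exactly one $\bar w$ satisfies these relations. The *direction* at $w$ is

$$d(w)=\Big(\big(\alpha_i(x_i-\bar x_i)\big)_i,\ \ r-\sum R_i\bar x_i,\ \ q-\sum Q_i\bar x_i\Big). \tag{3.5}$$

**Algorithm 1** ([1, Algorithm 1]).

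*Step 0.* Fix parameters satisfying (3.2), numbers $0<\theta\le\bar\theta<2$, and $w^0\in\mathcal W$. Set $k=0$.

*Step 1.* Compute $\bar w^k$ and $d^k=d(w^k)$. Pick $\theta_k\in[\theta,\bar\theta]$ and set

$$\phi_k=\langle w^k-\bar w^k,d^k\rangle,\qquad \psi_k=\|d^k\|^2,\qquad \gamma_k=\theta_k\phi_k/\psi_k.$$

*Step 2.* Set $w^{k+1}=w^k-\gamma_kd^k$, increase $k$ by one, and return to Step 1.

Written in components, these are exactly the formulas of [1]. By Lemma 1 below, $\psi_k=0$ occurs only when $w^k\in S$. In that case we set $\gamma_k=0$, so the sequence stays at that solution.

## 4. Weak convergence

We first record three properties of a single step, and then deduce both theorems from them.

**Lemma 1.** *Suppose that (3.2) holds. Then:*

(i) *$\bar w=w$ if and only if $w\in S$.*

(ii) *$\langle\bar w-\bar z,\ d(w)-d(z)\rangle\ge0$ for all $w,z\in\mathcal W$.*

(iii) *There are a bounded linear operator $K$ on $\mathcal W$ and a number $\rho>0$ such that $d(w)=K(w-\bar w)$ and $\langle h,Kh\rangle\ge\rho\|h\|^2$ for all $w,h\in\mathcal W$.*

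*Proof.* (i) The relations (3.3) and (3.4) determine $\bar w$ uniquely, and substituting $\bar w=w$ turns them into (3.1).

(ii) Let $\Delta$ denote a quantity computed from $w$ minus the same quantity computed from $z$. By (3.5),

$$\langle\Delta\bar w,\Delta d\rangle=\sum\big\langle\Delta\bar x_i,\ \Delta\big(\alpha_i(x_i-\bar x_i)-R_i^*\bar u-Q_i^*\bar v\big)\big\rangle .$$

Each term is nonnegative by (3.4) and the monotonicity of $\bar A_i$.

(iii) Eliminating $r$ and $q$ from (3.5) by means of (3.3) gives $d(w)=K(w-\bar w)$, where, for $h=((\xi_i)_i,\mu,\nu)$,

$$Kh=\Big((\alpha_i\xi_i)_i,\ \ \beta\mu+\sum R_i\xi_i,\ \ \hat\beta\nu+\sum Q_i\xi_i\Big).$$

This operator is bounded and linear, and

$$\langle h,Kh\rangle=\sum\Big(\alpha_i\|\xi_i\|^2+\beta_i\|\mu\|^2+\langle R_i\xi_i,\mu\rangle+\hat\beta_i\|\nu\|^2+\langle Q_i\xi_i,\nu\rangle\Big). \tag{4.1}$$

Since $b\|\mu\|^2+\langle y,\mu\rangle\ge-\|y\|^2/(4b)$ for $b>0$, condition (3.2) makes every summand nonnegative. Being strict, (3.2) remains true when all $\alpha_i,\beta_i,\hat\beta_i$ are decreased by a sufficiently small $\rho>0$. Hence the $i$-th summand is at least $\rho(\|\xi_i\|^2+\|\mu\|^2+\|\nu\|^2)$, and the sum is at least $\rho\|h\|^2$. ∎

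**Theorem 1.** *Let $\{w^k\}$ be generated by Algorithm 1, and let Assumption 1 and (3.2) hold. With $c=\theta(2-\bar\theta)\rho^2/\|K\|^2>0$, we have*

$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-c\,\|w^k-\bar w^k\|^2\qquad\text{for all } w^*\in S,\ k\ge0. \tag{4.2}$$

*Proof.* If $\bar w^k=w^k$, then $w^{k+1}=w^k$ and (4.2) is trivial. Otherwise, Lemma 1(iii) gives

$$\phi_k\ge\rho\|w^k-\bar w^k\|^2>0,\qquad 0<\psi_k\le\|K\|^2\|w^k-\bar w^k\|^2 .$$

The point $w^*$ is its own intermediate point, so $d(w^*)=0$. Lemma 1(ii) with $z=w^*$ therefore reads $\langle\bar w^k-w^*,d^k\rangle\ge0$, that is, $\langle w^k-w^*,d^k\rangle\ge\phi_k$. Consequently,

$$\|w^k-w^*\|^2-\|w^{k+1}-w^*\|^2\ge2\gamma_k\phi_k-\gamma_k^2\psi_k=\theta_k(2-\theta_k)\frac{\phi_k^2}{\psi_k}\ge c\,\|w^k-\bar w^k\|^2.\qquad ∎$$

The inequality in [1, Theorem 1] has, in place of the last term of (4.2),

$$\hat\gamma\Big(\sum\big(\|x_i^k-\bar x_i^k\|^2+\beta_i^{-1}\hat\beta_i\|v^k-\bar v^k\|^2\big)+(n+2)\|u^k-\bar u^k\|^2\Big).$$

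It follows from (4.2) with $\hat\gamma=c/\max\{n+2,\ \sum\beta_i^{-1}\hat\beta_i\}$.

**Theorem 2.** *Let $\{w^k\}$ be generated by Algorithm 1, and let Assumption 1 and (3.2) hold. Then $\{w^k\}$ converges weakly to a point of $S$. In particular, $(x_1^k,\dots,x_n^k)$ converges weakly to a solution of (1.1).*

*Proof.* By (4.2), the sequence $\{w^k\}$ is bounded, $\|w^k-w^*\|$ converges for each $w^*\in S$, and $w^k-\bar w^k\to0$. Hence also $d^k=K(w^k-\bar w^k)\to0$.

Let $w^{k_j}\rightharpoonup z$. Then $\bar w^{k_j}\rightharpoonup z$ as well. Perform the resolvent step at $z$ itself. By Lemma 1(ii),

$$\langle\bar w^{k_j}-\bar z,\ d^{k_j}-d(z)\rangle\ge0 .$$

The first factor is bounded and converges weakly, and the second converges strongly. Passing to the limit and using Lemma 1(iii), we obtain

$$0\le\langle z-\bar z,-d(z)\rangle=-\langle z-\bar z,K(z-\bar z)\rangle\le-\rho\|z-\bar z\|^2 .$$

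Thus $\bar z=z$, and $z\in S$ by Lemma 1(i).

If $z$ and $z'$ are weak cluster points, then both lie in $S$, so

$$2\langle w^k,z'-z\rangle=\|w^k-z\|^2-\|w^k-z'\|^2+\|z'\|^2-\|z\|^2$$

converges. Its limits along the two subsequences give $\langle z,z'-z\rangle=\langle z',z'-z\rangle$, whence $z=z'$. The bounded sequence $\{w^k\}$ therefore converges weakly to its only weak cluster point, which lies in $S$. ∎

**Remark 1.** The argument in [4–7] compares the iterates with *every* point in the graph of an assembled operator, and needs maximality of that operator to conclude. Above, the single comparison point $(\bar z,d(z))$ suffices, and the algorithm supplies it.

## 5. The variant of Algorithm 1

The second method of [1] omits $x_{n+2}$ and uses the resolvent of $B^{-1}$. In this section, $i$ and all sums run over $1,\dots,n+1$, and $w=(x_1,\dots,x_{n+1},u,v)$. The set $S$ is now defined by

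$$0\in\bar A_i(x_i)+R_i^*u+Q_i^*v\ \ \text{for all } i,\qquad \sum R_ix_i=r,\qquad \sum Q_ix_i-q\in B^{-1}(v). \tag{5.1}$$

As before, $(x_1,\dots,x_n)$ solves (1.1) if and only if it extends to a point of $S$. We keep $\beta=\sum\beta_i$ and $\hat\beta=\sum\hat\beta_i$. Our $\hat\beta$ is the reciprocal of the one in [1, Section 5].

**Algorithm 2** ([1, Algorithm 2]). Run Algorithm 1 with $\bar u$, $\bar x_i$, $\bar v$ determined successively by

$$\begin{aligned}
&\beta(u-\bar u)=r-\sum R_ix_i,\\
&a_i:=\alpha_i(x_i-\bar x_i)-R_i^*\bar u-Q_i^*v\in\bar A_i(\bar x_i),\\
&b:=\hat\beta(v-\bar v)+\sum Q_i\bar x_i-q\in B^{-1}(\bar v),
\end{aligned} \tag{5.2}$$

and with the direction

$$d(w)=\Big(\big(\alpha_i(x_i-\bar x_i)-Q_i^*(v-\bar v)\big)_i,\ \ r-\sum R_i\bar x_i,\ \ \hat\beta(v-\bar v)\Big).$$

**Theorem 3.** *Let $\{w^k\}$ be generated by Algorithm 2. Suppose that (1.1) has a solution and that (3.2) holds for $i=1,\dots,n+1$. Then (4.2) holds for some $c>0$, and $\{w^k\}$ converges weakly to a point of $S$. In particular, $(x_1^k,\dots,x_n^k)$ converges weakly to a solution of (1.1).*

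*Proof.* The proofs of Theorems 1 and 2 use only the three properties in Lemma 1, so it suffices to check these.

For (i), the relations (5.2) determine $\bar w$ uniquely by Minty's theorem, and they become (5.1) when $\bar w=w$.

For (ii), the terms containing $Q_i\Delta\bar x_i$ cancel on the right side of the identity

$$\langle\Delta\bar w,\Delta d\rangle=\sum\langle\Delta\bar x_i,\Delta a_i\rangle+\langle\Delta\bar v,\Delta b\rangle$$

once we write $a_i=d_i-R_i^*\bar u-Q_i^*\bar v$, where $d_i$ is the $i$-th component of $d(w)$. The right side is nonnegative because $\bar A_i$ and $B^{-1}$ are monotone.

For (iii), we have $d(w)=K(w-\bar w)$ with

$$Kh=\Big((\alpha_i\xi_i-Q_i^*\nu)_i,\ \ \beta\mu+\sum R_i\xi_i,\ \ \hat\beta\nu\Big).$$

Then $\langle h,Kh\rangle$ is the right side of (4.1) with $\nu$ replaced by $-\nu$, so the same lower bound holds. ∎

Taking $\hat\gamma=c/\max\{n+1,\ \sum\beta_i^{-1}\hat\beta_i\}$ recovers the inequality of [1, Theorem 3], and the convergence statement contains [1, Theorem 4].

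## 6. Conclusions

We have proved all four convergence theorems of [1] under the original parameter conditions, assuming only that (1.1) has a solution. The proof uses one monotonicity inequality and one quadratic estimate, together with the existence of the individual resolvents and weak compactness. As in those theorems, the parameters $\alpha_i,\beta_i,\hat\beta_i$ are fixed and the resolvents are exact. No convergence theorem is stated in [1] for its dual-first Algorithm 3, and we make no claim about that method.

## References

Statement numbers for [4–7] refer to the arXiv versions.

1. Y. Dong, Y. Li, A new operator splitting method with application to feature selection, *AIMS Math.*, **10** (2025), 10740–10763.
2. P.-L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.*, **16** (1979), 964–979.
3. Y. Dong, A new splitting method for systems of monotone inclusions in Hilbert spaces, *Math. Comput. Simulat.*, **203** (2023), 518–537.
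4. P. Latafat, P. Patrinos, Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators, *Comput. Optim. Appl.*, **68** (2017), 57–93. arXiv:1602.08729.
5. M. N. Bùi, P. L. Combettes, Warped proximal iterations for monotone inclusions, *J. Math. Anal. Appl.*, **491** (2020), 124315. arXiv:1908.07077.
6. P. Giselsson, Nonlinear forward-backward splitting with projection correction, *SIAM J. Optim.*, **31** (2021), 2199–2226. arXiv:1908.07449.
7. R. T. Marcavillaca, F. Roldán, Inexact warped resolvent iterations, preprint, 2026. arXiv:2606.15426.
8. M. V. Solodov, P. Tseng, Modified projection-type methods for monotone variational inequalities, *SIAM J. Control Optim.*, **34** (1996), 1814–1830.
9. M. V. Solodov, B. F. Svaiter, A hybrid projection-proximal point algorithm, *J. Convex Anal.*, **6** (1999), 59–70.
10. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, **29** (1962), 341–346.
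11. F. E. Browder, Semicontractive and semiaccretive nonlinear mappings in Banach spaces, *Bull. Amer. Math. Soc.*, **74** (1968), 660–665.
12. Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.*, **73** (1967), 591–597.
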